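# Nearly linear time Lyapunov solvers for matrix polynomials with small separators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lyapunov equation of an $n\times n$ matrix polynomial of degree $d$ has a dense solution of order $dn$, and the standard method for it costs $O(d^3n^3)$ operations. Suppose that the coefficients, and the $n\times n$ right-hand side that drives the last block of the companion form, admit a given nested dissection with separators of size at most $\tau$. We give a deterministic algorithm that uses $\widetilde O(dn\tau^2)$ bit operations and has two possible outcomes. Either it reports that a relative perturbation of size $\varepsilon$ creates an imaginary or infinite eigenvalue, or it counts the unstable eigenvalues exactly and, if there are none, solves the Lyapunov equation to accuracy $\varepsilon$ in a block-scaled norm. The solution is returned in a factored form that is stored and applied at cost $\widetilde O(dn\tau)$. Here $\widetilde O$ hides powers of $\log(dn/\varepsilon)$ and of the word length. The coefficients need not be Hermitian, definite or normal. In particular, the cost is $\widetilde O(dn^3)$ for dense coefficients. For a stable matrix $A$ and a right-hand side $W$ of fixed bandwidth, $AX+XA^*=-W$ is solved in time nearly linear in $n$ and polylogarithmic in the inverse distance to instability.

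## 1. Introduction

Consider the system of differential equations
$$A_dz^{(d)}(t)+\dots+A_1z'(t)+A_0z(t)=0,\qquad A_k\in\mathbb C^{n\times n},\quad d\ge1,$$
and the matrix polynomial $P(\lambda)=\sum_kA_k\lambda^k$. When $A_d$ is invertible, all solutions decay if and only if $P$ is *Hurwitz stable*, that is, its eigenvalues lie in the open left half-plane.

Let $\lambda C_1+C_0$ be the companion pencil for the state $(z,z',\dots,z^{(d-1)})$. Thus $C_1=I\oplus\dots\oplus I\oplus A_d$, while $C_0$ has $-I$ on its block superdiagonal and $(A_0,\dots,A_{d-1})$ as its last block row. For a Hermitian $n\times n$ matrix $W$, the *Lyapunov equation* of $P$ is
$$C_0XC_1^*+C_1XC_0^*=0\oplus\dots\oplus0\oplus W.\tag{1.1}$$
If $A_d$ is invertible and $W\succ0$, then $P$ is stable exactly when (1.1) has a positive definite solution. For stable $P$ with invertible $A_d$, the solution is unique, and its blocks are
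$$X_{jk}=\frac{\mathrm i^{\,j-k}}{2\pi}\int_{\mathbb R}\omega^{j+k}P(\mathrm i\omega)^{-1}WP(\mathrm i\omega)^{-*}\,d\omega,\qquad0\le j,k<d.\tag{1.2}$$
For $W\succeq0$, this is the stationary covariance of the state under white noise forcing. The case $d=1$ includes the usual equation $AX+XA^*=-W$.

Noferini and Zhan [17] recently obtained sufficient conditions for the stability of Hermitian matrix polynomials that need only $O(d)$ Cholesky factorizations and extreme eigenvalue computations of order $n$. Their motivation is that exact methods are much more expensive. Solving (1.1) by the Bartels–Stewart algorithm costs $O(d^3n^3)$ operations, which, as they observe, is more than the $O(d^2n^3)$ needed to find every eigenvalue [2]. For sparse coefficients the gap is wider still, since Cholesky factorization exploits sparsity and the Schur decomposition does not. This raises the question of whether the Lyapunov equation itself can be solved for the price of those sufficient tests.

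Existing fast methods need further assumptions. Low-rank solvers [19] need $X$ to have low numerical rank. Banded and hierarchical solvers [8, 14, 18] need decay or low rank away from the diagonal. Such properties are available for definite or sectorial $A$, but they can fail even for bidiagonal blocks (Example 5.1). The sign function iteration is general and has a finite precision analysis [3], but it works with dense matrices. In exact arithmetic, the dependence on $d$ can be reduced by structured cyclic reduction [5], or by computing $\det P$ [12] if only a stability decision is wanted. These two approaches do not give the finite precision and sparse bounds sought here. Counting eigenvalues by the argument principle [10] preserves sparsity, but uses a new factorization at each of many points.

We answer the question positively, up to logarithmic factors, for dense and banded coefficients. The result also covers general sparsity patterns with small separators. Its statement needs two definitions.

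First, fix weights $w_k\ge\|A_k\|$, each zero or a power of two, with $w_0w_d>0$. Rounded Frobenius norms of the nonzero coefficients are a natural choice. Put
$$w(\omega)=\sum_kw_k\omega^k,\qquad\theta(P)=\inf_{\omega\in\mathbb R}\frac{\sigma_{\min}(P(\mathrm i\omega))}{w(|\omega|)},\qquad s_j^2=\frac1{2\pi}\int_{\mathbb R}\frac{\omega^{2j}\,d\omega}{w(|\omega|)^2}.$$
By [20], $\theta(P)$ is the smallest $\theta$ for which perturbations $\|\Delta A_k\|\le\theta w_k$ can create an imaginary or infinite eigenvalue. In particular, $\theta(P)=0$ when $A_d$ is singular. The matrix $\Sigma=\operatorname{diag}(s_0,\dots,s_{d-1})\otimes I$ gives the natural scale of $X$, since $s_j^2I\preceq X_{jj}\preceq\theta(P)^{-2}s_j^2I$ for $W=I$.

Second, a *dissection of width $\tau\le n$* is a binary tree of height $h=O(\log n)$ with $O(n/\tau)$ nodes, together with a partition of $\{1,\dots,n\}$ into *separators* $S_v$ of size at most $\tau$, one for each node. A matrix *conforms* to it if its $S_u\times S_v$ block vanishes unless $u=v$ or one of the two nodes is an ancestor of the other. This is the setting of nested dissection [13]. One can take $\tau=n$ for dense matrices, $\tau=b$ for bandwidth $b$, $\tau=t+1$ for treewidth $t$, and $\tau=O(\sqrt n)$ for planar graphs.

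Let $L\ge1+\log_2(dn/\varepsilon)$ also bound the number of bits of each floating point input, and let $\widetilde O$ hide fixed powers of $L$. Fix $\mu\in(2,3]$ such that $r\times r$ matrices of $p$-bit integers can be multiplied in $r^\mu\operatorname{poly}(p,\log r)$ bit operations. The classical product gives $\mu=3$, and $\mu=2.372$ is admissible [1].

**Theorem 1.1.** *Let $A_0,\dots,A_d$ and $W=W^*$, with $\|W\|\le1$, conform to a given dissection of width $\tau$, and let $0<\varepsilon<1/2$. A deterministic algorithm, using $\widetilde O(dn\tau^{\mu-1})$ bit operations, does one of the following.*

1. *It reports, correctly, that $\theta(P)\le\varepsilon$.*
2. *It certifies that $\theta(P)>0$, returns the exact number of eigenvalues of $P$ in the open right half-plane, and returns a matrix $\widehat X$ with*
$$\|\Sigma^{-1}(\widehat X-X)\Sigma^{-1}\|\le\varepsilon,$$
*where $X$ is given by (1.2). If the number is zero, $X$ solves (1.1).*

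*In the second case, $\widehat X$ is stored in $\widetilde O(dn\tau)$ bits and can be multiplied by a vector in $\widetilde O(dn\tau)$ operations. The algorithm also returns the principal submatrices, on every separator, of the blocks $\widehat X_{jk}$ with $|j-k|\le1$.*

By (1.2), the blocks with $|j-k|\le1$ determine $X$. For dense coefficients the theorem therefore gives the whole solution explicitly. In the sparse case it gives, among other things, the diagonal of $X$.

**Corollary 1.2.** *Let $A$ be Hurwitz stable, with $\|A\|\le1$ and distance to instability at least a given $\beta>0$. Let $A$ and $W=W^*$ conform to a given dissection of width $\tau$, and take $L\ge\log_2(1/\beta)$. Then the solution of $AX+XA^*=-W$ can be computed in the above factored form, with $\|\widehat X-X\|\le\varepsilon\|X\|$, in $\widetilde O(n\tau^{\mu-1})$ bit operations.*

We know of no earlier subquadratic bound of this kind, even for general tridiagonal $A$.

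Our approach is to evaluate (1.2) with reduced models that are local both in space and in frequency. The initial splitting of the frequency axis is adapted from Imbach and Moroz [9]. The reduced models are Galerkin projections built along the tree, as in multilevel substructuring [4], and they combine through a telescoping formula of the kind used in fast direct solvers [7]. Frequency windows shrink as subdomains grow, as in butterfly algorithms [15]. In those algorithms the ranks are controlled by the smoothness of a known oscillatory kernel, which we do not have. The key step here is an algebraic substitute, Lemma 2.3, which bounds the total number of windows without any information on the location or conditioning of the eigenvalues.

Section 2 contains three auxiliary results. Section 3 reduces the degree, and Section 4 reduces the size. In Section 5 we prove Theorem 1.1 and compare it with other methods. Section 6 concludes.

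## 2. Preliminaries

All norms are spectral norms, and an isometry is a matrix with orthonormal columns. For an isometry $V$ with $V^*GV$ invertible, we write
$$G^{[V]}=V(V^*GV)^{-1}V^*.$$
If $G\succ0$, then $0\preceq G^{[V]}\preceq G^{-1}$.

The first lemma uses a recursive block Jacobi method; see [6] for methods of this type.

**Lemma 2.1.** *Given a Hermitian $r\times r$ matrix $\Omega$ with $\|\Omega\|\le1$, and $0<\zeta<1/2$, one can compute in $r^\mu\operatorname{poly}(\log(r/\zeta))$ bit operations a real diagonal matrix $D$ and a matrix within $\zeta$ of a unitary $Y$ such that $\|Y^*\Omega Y-D\|\le\zeta$.*

*Proof.* Let $\operatorname{off}(\Omega)$ be the sum of the squared moduli of the off-diagonal entries. We describe a routine that halves it. Split the indices into $b$ nearly equal groups, where $b$ is a large constant. Some principal submatrix formed by two groups carries at least $\operatorname{off}(\Omega)/b^2$. Applying the routine recursively to that submatrix multiplies $\operatorname{off}(\Omega)$ by at most $1-1/(2b^2)$, so $2b^2$ such steps suffice. Matrices of bounded order are treated by Jacobi rotations.

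The number of operations satisfies $T(r)\le2b^2T(2\lceil r/b\rceil)+O(r^\mu)$. Since $\mu>2$, this gives $T(r)=O(r^\mu)$ for large $b$, up to the logarithmic factors in the cost of a product. We repeat the routine $O(\log(r/\zeta))$ times.

Each of the $O(\log r)$ levels of recursion composes a bounded number of nearly unitary transformations. It therefore multiplies the absolute rounding errors of the level below by a constant, and adds $\operatorname{poly}(r)$ units of roundoff. Hence $O(\log(r/\zeta))$ bits suffice. ∎

Lemma 2.1 also allows us to estimate extreme eigenvalues and to invert positive definite matrices. We next treat small matrix polynomials by cyclic reduction.

**Lemma 2.2.** *Let $H(y)$ be an $r\times r$ Hermitian matrix polynomial of degree at most $m$, with $\|H\|\le1$ on $[0,1]$, and let $0<\gamma,\zeta<1/4$. The following tasks take $r^\mu\operatorname{poly}(m,\log(r/(\gamma\zeta)))$ bit operations, and need the coefficients only to $\operatorname{poly}(m,\log(r/(\gamma\zeta)))$ bits.*

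1. *Report correctly either that $\lambda_{\min}(H(y))\le3\gamma$ for some $y\in[0,1]$, or that $H\succeq\gamma I$ on $[0,1]$.*
2. *If $H\succeq\gamma I$, compute within $\zeta$ the integrals $\int_0^1y^aH^{-1}dy$ for $0\le a\le m$, and $\int_0^1H^{-1}KH^{-1}dy$ for a given polynomial $K$ of degree at most $m$ with $0\preceq K\preceq I$ on $[0,1]$.*

*Proof.* Put $y=(1+\cos x)/2$, so that $H$ is a trigonometric polynomial. By Bernstein's inequality, it has Lipschitz constant $m$ in $x$. Let $b>m$ and $N=b2^k$. The block circulant $\mathcal C$ with $N$ block rows and symbol $H$ is unitarily similar to $\bigoplus_lH(2\pi l/N)$. Grouping the blocks $b$ at a time gives
$$\mathcal C=I\otimes A+Z\otimes B+Z^*\otimes B^*,$$
where $Z$ is a cyclic shift. Eliminating every other group leaves a matrix of the same form, with
$$A\leftarrow A-BA^{-1}B^*-B^*A^{-1}B,\qquad B\leftarrow-BA^{-1}B.$$
After $k$ steps a single block $A+B+B^*$ remains.

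As long as the pivots are positive definite, $A$ decreases and the new $B$ has norm at most that of the old $A$. An error in $A$ or $B$ is equivalent to a Hermitian perturbation of $\mathcal C$, supported on the remaining indices and at most three times as large. So, if the pivots are bounded below by $\gamma/4$, the total backward error is $k\operatorname{poly}(br/\gamma)$ units of roundoff.

For item 1, apply this process to $H-2\gamma I$. By Lemma 2.1, decide for each pivot, including the last block, that its smallest eigenvalue is at most $\gamma/2$ or that it is at least $\gamma/4$. In the first case we stop: the perturbed circulant has an eigenvalue at most $\gamma/2$, so $\lambda_{\min}(H)\le3\gamma$ at a grid point. If this never happens, the perturbed circulant is positive definite. Then $H\succeq\gamma I$ everywhere, provided $N\ge8m/\gamma$.

For item 2, apply the process to $H$. The inverse of the last block is a diagonal block of $\mathcal C^{-1}$. It contains the trapezoidal approximations to the Fourier coefficients of $H^{-1}$ of order less than $b$. Their error is $O(b/(\gamma^2N))$, so a logarithmic $k$ suffices.

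It remains to handle the factor in $|dy|=\frac12|\sin x|\,dx$. Newman [16] proved that, for $\nu\ge5$ and $p(t)=\prod_{j<\nu}(t+e^{-j/\sqrt\nu})$,
$$\Big||t|-t\,\frac{p(t)-p(-t)}{p(t)+p(-t)}\Big|\le3e^{-\sqrt\nu},\qquad-1\le t\le1.$$
Take $t=\sin x$ and $\nu=O(\log^2(1/(\gamma\zeta)))$. Numerator and denominator are polynomials in $t^2=4y(1-y)$, and the denominator $q$ lies between $e^{-\nu^{3/2}}$ and $2^{\nu+1}$. Thus the required moments are, within $\zeta/2$, linear combinations of Fourier coefficients of $(qH)^{-1}$, which we compute as above.

Finally, $(H^{-1}-(H+tK)^{-1})/t$ is within $t/\gamma^3$ of $H^{-1}KH^{-1}$ for $t>0$. ∎

The third lemma says that a rational matrix cannot have large numerical rank on too many separated intervals. The *triple* of an interval is the concentric interval of three times its length.

**Lemma 2.3.** *Let $A$ and $F$ be matrix polynomials of sizes $N\times N$ and $N\times f$, and of degree at most $D$. Let $J_1,\dots,J_p$ be compact real intervals whose triples have disjoint interiors, and on which $A$ is invertible. On these intervals let $R=A^{-1}FE$, where $E$ is an arbitrary $f\times f$ matrix function, and suppose $\|R\|\le\kappa$.*

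*Suppose also that each $J_l$ has a subspace $\mathcal U_l\subseteq\mathbb C^N$ of dimension at least $(2g+1)f$ such that*
$$\sup_{\omega\in J_l}\|u^*R(\omega)\|\ge\delta\|u\|\qquad(u\in\mathcal U_l).$$
*If $4^g>2D(N+f)\kappa/\delta$, then $p\le D(N+f)/f$.*

*Proof.* Put $\Phi=A^{-1}F$. Let $\mathcal M$ be the space of row vectors $\alpha+\beta\Phi$, where $\alpha$ and $\beta$ are polynomial rows of degree less than $D$. Then $\dim\mathcal M\le D(N+f)$. If $A(a)$ is invertible, then
$$\frac{\Phi(\omega)-\Phi(a)}{\omega-a}=A(a)^{-1}\left(\frac{F(\omega)-F(a)}{\omega-a}-\frac{A(\omega)-A(a)}{\omega-a}\,\Phi(\omega)\right),\tag{2.1}$$
so the rows of the left-hand side belong to $\mathcal M$.

Let $J_l$ have centre $c_l$ and radius $r_l$, and define
$$\psi_l(\omega)=\Big(1+\big((\omega-c_l)/\rho_l\big)^{2g}\Big)^{-1}.$$
Choose $\rho_l\in[r_l,3r_l/2]$ so that $A$ is invertible at the $2g$ simple poles of $\psi_l$. Then $\psi_l\ge1/2$ on $J_l$, and $0<\psi_l\le4^{-g}$ on the other intervals.

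Let $\mathcal U_l'$ consist of those $u\in\mathcal U_l$ with $u^*\Phi(a)=0$ at every pole $a$ of $\psi_l$. It has dimension at least $f$. By partial fractions and (2.1), $\psi_lu^*\Phi\in\mathcal M$ for every $u\in\mathcal U_l'$.

Suppose that the conclusion fails. Discarding intervals, we may assume $p=\lfloor D(N+f)/f\rfloor+1$. Since $pf>\dim\mathcal M$, there are $u_l\in\mathcal U_l'$, not all zero, with $\sum_l\psi_lu_l^*\Phi\equiv0$. Hence $\sum_l\psi_lu_l^*R=0$ on all the intervals. Normalize so that the longest $u_l$ has norm one, and evaluate on its interval. This gives $\delta/2\le(p-1)4^{-g}\kappa$, contrary to the choice of $g$. ∎

## 3. Reduction to small degree

In this section and the next, $Q(\omega)=\sum_{k=0}^dQ_k\omega^k$ is a conforming polynomial with $\|Q_k\|\le w_k$, considered for $\omega>0$.

Let $a(\xi)$ be the least concave function on $[0,d]$ with $a(k)\ge\log_2w_k$, and put $\sigma_j=2^{-a(j+1/2)}$ for $0\le j<d$. Writing $\omega=2^t$, define
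$$u(t)=\max_k(\log_2w_k+kt),\qquad e_t(\xi)=u(t)-a(\xi)-\xi t\ge0.$$
The function $e_t(\xi)$ is convex in each variable, and $2^{u(t)}\le w(\omega)\le(d+1)2^{u(t)}$. Moreover,
$$\omega^{j+1/2}/\sigma_j=2^{u(t)-e_t(j+1/2)}.\tag{3.1}$$
As a function of $t$, the quantity $e_t(j+1/2)$ has minimum zero and Lipschitz constant at most $d$. Integrating (3.1) therefore gives
$$\sigma_j^2\le\pi d(d+1)^2s_j^2.\tag{3.2}$$

The next lemma is a version, on a ray, of the Newton polygon construction in [9, Section 2]. We include a proof because we also need to approximate the weights $\omega^j$.

**Lemma 3.1.** *Let $0<\eta<1/2$ with $\log(1/\eta)=\widetilde O(1)$. In $\widetilde O(dn\tau)$ bit operations one can construct $q=O(d\log(d/\eta))$ compact intervals $J_i\subset(0,\infty)$ with disjoint interiors, called panels, with the following properties. On $J_i$, with affine coordinate $y\in[0,1]$, there are a function $c_i>0$, a conforming matrix polynomial $M_i(y)$ and real polynomials $p_{ij}(y)$, $0\le j<d$. The polynomials are computed explicitly and have degree at most $m=O(\log(d/\eta))$. Moreover:*

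1. *$\|M_i-c_iQ\|\le\eta$ and $\frac1{8(d+1)}\le c_iw\le\frac12$. The norms of the coefficients of $M_i$ sum to at most $1/2$.*
2. *The functions $\varphi_{ij}=|J_i|^{1/2}\omega^jc_i/\sigma_j$ satisfy $|\varphi_{ij}|\le1$ and $|\varphi_{ij}-p_{ij}|\le\eta$. Only $O(d\log(d/\eta))$ of the $p_{ij}$ are nonzero.*
3. *The rest of $(0,\infty)$ consists of at most $d+1$ intervals, called gaps, each adjacent to a panel. On each gap there is an index $\nu$ with $\sum_{k\ne\nu}w_k\omega^k\le\eta w_\nu\omega^\nu$. The integral of $\omega^{2j}w^{-2}$ over all gaps is at most $\eta\sigma_j^2$.*

*Proof.* Put $E=\lceil\log_2(8(d+1)/\eta)\rceil$, and call an integer $k$ *active* at $t$ if $e_t(k)\le E$. The active integers form a range $\ell,\dots,\ell+\Delta$, which contains an index $\nu$ attaining the maximum in $u(t)$. We sweep $t$ from $-\infty$ to $+\infty$.

If $\Delta=0$, we open a gap. It ends when $\nu+1$ becomes active, or never if $\nu=d$. Different gaps have different $\nu$. In the gap, $e_t(k)\ge E$ for $k\ne\nu$. For half-integers $\xi$ we have $e_t(\xi)\ge E/2$, because $a$ is linear between integers, and $e_t(\xi)$ is linear in $t$ with slope of modulus at least $1/2$. By (3.1), the gap contributes at most $2^{-E}\sigma_j^2$ to the integral in item 3. This proves item 3.

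If $\Delta\ge1$ at $t=t_i$, let $s$ be the largest power of two not exceeding $1/(\Delta+1)$, and let $[t_i,t_i+s]$ define a panel. On it $\omega=\omega_i(1+\rho y)$, with $\rho=2^s-1\le s$.

We claim that throughout the panel
$$2^{a(\xi)+\xi t}\le2^{1-E}w_\nu\omega^\nu\qquad\text{for }\xi\notin(\ell-1,\ell+\Delta+1).\tag{3.3}$$
The logarithm of $w_\nu\omega^\nu/2^{a(\xi)+\xi t}$ is $e_{t_i}(\xi)-(\xi-\nu)(t-t_i)$. For $\xi\le\ell-1$, this exceeds $E$. For $\xi\ge\ell+\Delta+1$, convexity gives $e_{t_i}(\xi)\ge E(\xi-\nu)/(\Delta+1)$, so it is at least $(1-1/E)e_{t_i}(\xi)\ge E-1$. This proves (3.3).

Set
$$c_i(\omega)=\frac{2^{-u(t_i)}}{8(d+1)}\Big(\frac\omega{\omega_i}\Big)^{1-\ell}.$$
For $\ell-1\le k\le\ell+\Delta$, the function $c_i\omega^k$ is a constant times $(1+\rho y)^{k-\ell+1}$. This power lies in $[1,2]$, and its $r$th coefficient lies in $[0,1/r!]$. It follows from this and (3.3) that $\frac1{8(d+1)}\le c_iw\le\frac14$.

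To define $M_i$, discard the inactive terms of $c_iQ$, truncate the others at degree $m$, and round. Define $p_{ij}$ from $\varphi_{ij}$ by the same truncation if $\ell-1\le j\le\ell+\Delta$, and put $p_{ij}=0$ otherwise. Since $|J_i|\le\omega$, the bounds in items 1 and 2 follow from (3.1) and (3.3).

It remains to count. On the panel, every $k$ that is active at $t_i$ has $e_t(k)\le E+2$. Also $\partial_te_t(k)=u'(t)-k$, and the sum of $|u'(t)-k|$ over these $k$ is at least $(\Delta+1)^2/5$. Its integral over the panel is thus at least $(\Delta+1)/10$. On the other hand, a nonnegative convex function has variation at most $2(E+2)$ on the set where it is at most $E+2$. Consequently,
$$\sum_i(\Delta_i+1)\le20(E+2)(d+1).$$
This bounds $q$, the number of nonzero $p_{ij}$, and the work for each of the $\widetilde O(n\tau)$ entries of a conforming matrix. The $t_i$ are rationals with $\widetilde O(1)$ bits, and only fixed point approximations to the matrices $Q_k/w_k$ are needed. ∎

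## 4. Reduction to small size

We now drop the panel index and put $G=M^*M$. For a node $v$, let $I_v$ be the union of the separators in its subtree, and let $B_v$ be the union of the separators of its proper ancestors. The height of $v$ is the length of the longest path down to a leaf. Define
$$G_v=G_{I_vI_v},\qquad F_v=\begin{bmatrix}M_{I_vI_v}^*M_{I_vB_v}&M_{B_vI_v}^*\end{bmatrix},\qquad R_v=G_v^{-1}F_v,$$
the last one wherever $G_v$ is invertible. We have $\|G_v\|,\|F_v\|\le1$. Padding with zeros, we regard $F_v$ as having $f=2\tau(h+1)$ columns.

The rows and columns of $M$ indexed by $I_v$ have nonzero entries only in $I_v\cup B_v$. For a child $c$ of $v$, we also have $B_c=S_v\cup B_v$. Multiplying out therefore gives
$$G_{I_c,\,I_v\setminus I_c}=F_cZ,\qquad(F_v)_{I_c,:}=F_cZ',\qquad\|Z\|,\|Z'\|\le2,\tag{4.1}$$
where $Z$ and $Z'$ are made of selection matrices and submatrices of $M$.

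Let $\gamma$ be the largest power of two not exceeding $(\varepsilon/(16(d+1)))^2$, and put $\kappa=4^h/\gamma$.

### 4.1. A recursion for the inverse

Suppose that each child $c$ of $v$ has an isometry $V_c$ with rows indexed by $I_c$, and put
$$U=\Big(\bigoplus_cV_c\Big)\oplus I_{|S_v|}.$$
Matrices indexed by a subset are extended by zeros where necessary.

**Lemma 4.1.** *Fix $y$, and let $v$ have height $j$. Suppose that $U^*G_vU\succeq\gamma I$, and that every child satisfies*
$$\|G_c^{-1}\|\le4^{j-1}/\gamma,\qquad\|(I-V_cV_c^*)R_c\|\le e,$$
*where $16\kappa^2e\le1$. Then $\|G_v^{-1}\|\le4^j/\gamma$, and*
$$\Big\|G_v^{-1}-G_v^{[U]}-\sum_c\big(G_c^{-1}-G_c^{[V_c]}\big)\Big\|\le8\kappa^3e,\qquad\|R_v-G_v^{[U]}F_v\|\le12\kappa^3e.\tag{4.2}$$

*Proof.* For a leaf, $U=I$ and there is nothing to prove. Otherwise, let $N_c=G_c^{-1}-G_c^{[V_c]}\succeq0$. Since $N_cG_cV_c=0$,
$$\|N_cF_c\|=\|N_cG_c(I-V_cV_c^*)R_c\|\le\kappa e.$$
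Put $N=\sum_cN_c$, $\widetilde G=\sum_cG_c$ and $T=G_v^{[U]}+N$. By (4.1),
$$NG_v=N\widetilde G+E,\qquad\|E\|\le4\kappa e,\qquad\|NF_v\|\le4\kappa e.$$

The range of $I-N\widetilde G$ lies in that of $U$, on which $G_v^{[U]}G_v$ is the identity. Moreover, $N\widetilde GU=0$, so $U^*G_vN=U^*E^*$. Therefore
$$TG_v-I=G_v^{[U]}G_vN\widetilde G+E=G_v^{[U]}E^*\widetilde G+E,$$
which has norm at most $8\kappa^2e\le1/2$.

It follows that $T\succ0$ and that the eigenvalues of $TG_v$ are at least $1/2$. Hence $G_v\succ0$ and
$$G_v^{-1}\preceq2T\preceq2(1+4^{j-1})\gamma^{-1}I\preceq4^j\gamma^{-1}I.$$
The identities $G_v^{-1}-T=(I-TG_v)G_v^{-1}$ and $R_v-G_v^{[U]}F_v=(G_v^{-1}-T)F_v+NF_v$ now give (4.2). ∎

### 4.2. The algorithm

For a large constant $C$, put
$$\Lambda=2^{CL},\qquad\delta_j=\Lambda^{-3(h-j)-1},\qquad\eta=\delta_0/\Lambda,\qquad g=\lceil\log_4(1/\eta)\rceil,\qquad r=(2g+1)f.$$
Apply Lemma 3.1 with this $\eta$. Then $m$ and $g$ are $O(CL^2)$, the number of panels is $O(CdL^2)$, and $r=\widetilde O(\tau)$.

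The quantities $n,d,1/\varepsilon,\kappa,m,g,q$ and $\log(1/\eta)$ are all at most $C\,2^{O(L)}$, with an implied constant independent of $C$. We can therefore fix $C$ so that $\Lambda$ exceeds any prescribed polynomial in them. We use this finitely many times below, and refer to it as the *choice of $\Lambda$*.

A *window* is a dyadic subinterval of a panel. Every node receives a partition of the panels into windows, and an isometry $V_v$ that is constant on each window.

**Algorithm 1.** Visit the nodes from the leaves to the root. At a node $v$ of height $j$, proceed as follows.

1. Start from the common refinement of the partitions of the children, or from the panels if $v$ is a leaf. On each window $J$, define $U$ as above, and put $H=U^*G_vU$ and $\widetilde R=H^{-1}U^*F_v$.
2. Apply Lemma 2.2(1) to $H$ on $J$. If it finds an eigenvalue at most $3\gamma$, stop.
3. At the root, accept $J$ and let $Y$ be empty. At any other node, compute and diagonalize $\Omega=|J|^{-1}\int_J\widetilde R\widetilde R^*\,dy$ with total error at most $\delta_j^2$. Splitting the computed eigenvalues at $2\delta_j^2$ gives a unitary matrix $[Y\ \ Y_\perp]$ with
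$$Y^*\Omega Y\succeq\delta_j^2I,\qquad Y_\perp^*\Omega Y_\perp\preceq4\delta_j^2I.\tag{4.3}$$
If $Y$ has more than $r$ columns, bisect $J$ and repeat this step on both halves, with the same $U$. Otherwise accept $J$ and put $V_v=UY$.
4. On each accepted window, put $D=H^{-1}-H^{[Y]}$. Store $Y$ and the moments $\int_Jy^aD\,dy$, $0\le a\le2m$, computed within $\eta$.

The tall matrices $U$ and $V_v$ are never formed. For an isometry $V$, let $\mathcal L=[M_{I_vI_v}V\ \ M_{I_vB_v}]$. We keep only the three polynomials
$$\mathcal L^*\mathcal L,\qquad\mathcal L^*\mathcal L',\qquad M_{B_vI_v}V,\tag{4.4}$$
where the prime means $d/dy$. They have order $\widetilde O(\tau)$ and degree at most $2m$. They determine $V^*G_vV$, $V^*F_v$ and $V^*(M^*M')_{I_vI_v}V$.

These data can be passed up the tree. For $V=U$, the rows of $\mathcal L$ in $I_c$ are the rows of the child's matrix $\mathcal L$, with zero columns inserted. The rows of $\mathcal L$ in $S_v$, and all of $M_{B_vI_v}U$, consist of rows of the matrices $M_{B_cI_c}V_c$ and of entries of $M$. Replacing $U$ by $UY$ amounts to multiplying by $Y$. By Lemmas 2.1 and 2.2, the work on one window is thus $\widetilde O(\tau^\mu)$.

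In the analysis, $Y$ denotes the exact isometry of Lemma 2.1, so that $U$ and $V_v$ are exact isometries. The stored polynomials (4.4) are approximations to the corresponding exact ones. They are updated by a bounded number of sums and products on each of $O(\log n)$ levels, so their errors are at most $\operatorname{poly}(n,m,r)$ units of roundoff. Hence $\widetilde O(1)$ bits meet the input requirements of Lemma 2.2. None of the parameters above depends on the working precision.

**Lemma 4.2.** *Let $v$ have height $j$. On every window that passes step 2, $\|G_v^{-1}\|\le4^j/\gamma$, and both norms in (4.2) are at most $\delta_j/4$. If $v$ is not the root, then on every accepted window*
$$\|(I-V_vV_v^*)R_v\|\le\Lambda\delta_j.$$

*Proof.* We use induction on $j$. For $j\ge1$, Lemma 4.1 applies with $e=\Lambda\delta_{j-1}=\delta_j/\Lambda^2$, and for leaves it applies with $e=0$. The first assertions follow from the choice of $\Lambda$.

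For the last one we must turn the mean square bound (4.3) into a uniform bound. Rescale $J$ to $[0,1]$ and substitute $(1+\cos x)/2$ for the variable. Then $H$ and $U^*F_v$ are trigonometric polynomials of degree at most $2m$ and norm at most one.

Let $\beta=\gamma/(8m)$. For $|\operatorname{Im}x|\le\beta$, Bernstein's inequality gives $\|H(x)-H(\operatorname{Re}x)\|\le e^{2m\beta}-1\le\gamma/2$. Thus $\widetilde R$ is analytic and bounded by $4/\gamma$ in this strip. Its Chebyshev truncation of degree
$$N=\big\lceil\beta^{-1}\ln(8/(\gamma\beta\delta_0))\big\rceil$$
is therefore within $\delta_0$ of it.

For a unit vector $u$, the row $u^*Y_\perp^*\widetilde R$ has $L^2$ norm at most $2\delta_j$, by (4.3). A polynomial of degree $N$ on $[0,1]$ has supremum at most $N+1$ times its $L^2$ norm, as its Legendre expansion shows. It follows that $\|Y_\perp^*\widetilde R\|\le(3N+4)\delta_j$ on $J$.

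Since $U\widetilde R=G_v^{[U]}F_v$ is within $\delta_j/4$ of $R_v$, the required norm is at most $(3N+5)\delta_j$. This is at most $\Lambda\delta_j$ by the choice of $\Lambda$. ∎

**Lemma 4.3.** *Algorithm 1 processes $\widetilde O(dn/\tau)$ windows in total.*

*Proof.* Suppose that a node $v$ of height $j$ bisects $J$. By (4.3) and Lemma 4.2, the range $\mathcal U$ of $UY$ has dimension greater than $r$, and
$$\max_J\|u^*R_v\|\ge\tfrac34\delta_j\|u\|\qquad(u\in\mathcal U).\tag{4.5}$$

We first bound the depth. On $J$, the function $R_v$ has Lipschitz constant $O(m\kappa^2)$ in $y$. Since $r>f$, some unit vector $u\in\mathcal U$ annihilates $R_v$ at an endpoint of $J$. If $J$ had relative length at most $\eta$, this would contradict (4.5), by the choice of $\Lambda$. So only $O(\log(1/\eta))$ dyadic depths occur.

Next we compare $R_v$ with a single rational matrix, common to all panels. For real $\omega$, put
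$$A=(Q^*Q)_{I_vI_v},\qquad F=\begin{bmatrix}Q_{I_vI_v}^*Q_{I_vB_v}&Q_{B_vI_v}^*\end{bmatrix}.$$
These are polynomials in $\omega$ of degree at most $2d$. Replacing $M$ by $c_iQ$ in the definition of $R_v$ gives
$$R=A^{-1}F\,(I\oplus c_i^{-1}I).$$
On every bisected window, $A$ is invertible and $\|R-R_v\|=O(\kappa^2\eta)\le\delta_j/4$. Hence $\|R\|\le2\kappa$ there, and (4.5) holds for $R$ with $\delta_0/2$ in place of $\frac34\delta_j$.

Fix a depth. At most $2q$ windows of that depth touch an endpoint of a panel. The others have their triples inside their panels. Sorting them by position modulo three gives three classes, in each of which the triples have disjoint interiors. Since $4^g\ge\Lambda/\delta_0$, Lemma 2.3 applies to the bisected windows of each class. Thus $v$ performs at most
$$O(\log(1/\eta))\cdot\Big(2q+6d\,\frac{|I_v|+f}{f}\Big)$$
bisections.

There are $O(n/\tau)$ nodes, and $\sum_v|I_v|\le(h+1)n$. So there are $\widetilde O(dn/\tau)$ bisections in all. Each node starts with the $q$ panels, and each bisection adds at most one window to each ancestor of the node that performs it. The claim follows. ∎

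### 4.3. Integrals on a half-line

**Theorem 4.4.** *In $\widetilde O(dn\tau^{\mu-1})$ bit operations one can either report correctly that $\sigma_{\min}(Q(\omega))\le\varepsilon w(\omega)$ for some $\omega>0$, or do all of the following.*

1. *Certify that $\inf_{\omega>0}\sigma_{\min}(Q(\omega))/w(\omega)>0$.*
2. *Compute within $1/10$ the variation of $\arg\det Q$ on $(0,\infty)$.*
3. *Compute $\widehat\Gamma$ with $\|\widehat\Gamma-\Gamma\|\le\varepsilon$, where*
$$\Gamma_{jk}=\frac1{\sigma_j\sigma_k}\int_0^\infty\omega^{j+k}(Q^*Q)^{-1}d\omega,\qquad0\le j,k<d.$$
*The matrix $\widehat\Gamma$ can be stored and accessed as stated for $\widehat X$ in Theorem 1.1.*

*Proof.* Run Algorithm 1. By Lemma 4.3, it costs $\widetilde O(dn/\tau)\cdot\widetilde O(\tau^\mu)$ bit operations.

If it stops in step 2, then a compression of $G$, and hence $G$ itself, has an eigenvalue at most $3\gamma$. At that point $\sigma_{\min}(c_iQ)\le\sqrt{3\gamma}+\eta\le2\sqrt\gamma$. Lemma 3.1(1) gives $\sigma_{\min}(Q)\le16(d+1)\sqrt\gamma\,w\le\varepsilon w$, as required.

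Suppose that it does not stop. Lemma 4.2 at the root gives $G\succeq\kappa^{-1}I$ on every panel, so $\sigma_{\min}(Q)\ge\kappa^{-1/2}w$ there. On a gap, $\omega^{-\nu}Q$ is within $\eta w_\nu$ of $Q_\nu$, and one endpoint lies in a panel. Hence $\sigma_{\min}(Q)\ge\frac12\kappa^{-1/2}w$ on the whole half-line. This proves item 1.

On an accepted window, $UDU^*=G_v^{[U]}-G_v^{[V_v]}$, with the second term absent at the root. Adding the first estimate in (4.2) over all nodes, the terms $G_c^{-1}$ cancel and we obtain
$$\Big\|G(y)^{-1}-\sum_vU_{v,J}D_{v,J}(y)U_{v,J}^*\Big\|=O(n/\Lambda).\tag{4.6}$$
Here $J$ is the window of $v$ that contains $y$.

For item 2, let $K=(M^*M'-M'^*M)/(2\mathrm i)$, which has norm at most $m$. The variation of $\arg\det M$ on a panel is
$$\int_0^1\operatorname{Im}\operatorname{tr}(M^{-1}M')\,dy=\int_0^1\operatorname{tr}(G^{-1}K)\,dy.$$
By (4.6), this is within $O(n^2m/\Lambda)$ of $\sum_{v,J}\int_J\operatorname{tr}(D\,U^*KU)\,dy$. The last sum is computed from (4.4) and the stored moments.

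Replacing $M$ by $c_iQ$ multiplies it by a matrix within $O(\eta\sqrt\kappa)$ of $I$, and so changes the variation by $O(n\eta\sqrt\kappa)$. The same bound holds for the entire variation of $\arg\det Q$ on a gap. By the choice of $\Lambda$, all these errors together are less than $1/10$.

For item 3, the gaps contribute $O(\kappa\eta)$ to $\Gamma_{jk}$, by Lemma 3.1(3) and the Cauchy–Schwarz inequality. The $i$th panel contributes exactly $\int_0^1\varphi_{ij}\varphi_{ik}(c_i^2Q^*Q)^{-1}dy$. Define
$$\widehat\Gamma_{jk}=\sum_i\ \sum_v\ \sum_{J\subseteq J_i}U_{v,J}\Big(\int_Jp_{ij}p_{ik}D_{v,J}\,dy\Big)U_{v,J}^*,\tag{4.7}$$
using the stored moments. By Lemma 3.1 and (4.6), each block has error $O(q(\kappa^2\eta+n/\Lambda))$, plus $O(\eta)$ times a fixed power of $m$ for each window. The choice of $\Lambda$ gives $\|\widehat\Gamma-\Gamma\|\le\varepsilon$.

The representation holds $\widetilde O(\tau^2)$ bits per window, hence $\widetilde O(dn\tau)$ bits. To apply (4.7) to $(x_0,\dots,x_{d-1})$, proceed in three passes.

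- On each panel, form the polynomial vector $z_i=\sum_kp_{ik}x_k$. This costs $\widetilde O(dn)$ in total, by Lemma 3.1(2).
- Compute $U_{v,J}^*z_i$ from the leaves upwards. It consists of the vectors $Y_{c,J'}^*U_{c,J'}^*z_i$, where $J'\supseteq J$ is the window of the child $c$, and of the entries of $z_i$ in $S_v$.
- Multiply by the stored moments, and apply the transposes of the first two passes.

Each window costs $\widetilde O(\tau^2)$, for a total of $\widetilde O(dn\tau)$. The passes have $O(\log n)$ levels of nearly isometric factors, so $\widetilde O(1)$ bits suffice here too.

Finally, fix a panel and a power $y^a$, and define from the root downwards
$$E_{v,J}=\int_Jy^aD_{v,J}\,dy+Y_{v,J}\Big(\sum_{J'\subseteq J}(E_{u,J'})_{vv}\Big)Y_{v,J}^*.$$
Here $u$ is the parent of $v$, the sum runs over its windows, and the subscript $vv$ selects the diagonal block belonging to $V_v$. The sum over $J$ of the trailing $|S_v|\times|S_v|$ blocks of $E_{v,J}$ is the principal submatrix on $S_v$ of $\sum_{v',J}U(\int_Jy^aD\,dy)U^*$. Combining these with the $\widetilde O(d)$ nonzero products $p_{ij}p_{ik}$, $|j-k|\le1$, gives the required submatrices within the stated cost. ∎

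## 5. Computational aspects

We first deduce the results stated in the introduction.

*Proof of Theorem 1.1.* Put $B_\pm=(I\pm W)/2$, so that $\|B_\pm\|\le1$ and $B_+^2-B_-^2=W$. For $\iota\in\{\mathrm i,-\mathrm i\}$ and $B\in\{B_+,B_-\}$, define
$$Q(\omega)=\begin{bmatrix}P(\iota\omega)&-w(\omega)B\\0&w(\omega)I\end{bmatrix},\qquad\text{so that}\qquad Q^{-1}=\begin{bmatrix}P^{-1}&P^{-1}B\\0&w^{-1}I\end{bmatrix}.$$
This polynomial conforms to the dissection of width $2\tau$ obtained by doubling each index, and $\|Q_k\|\le2w_k$. Apply Theorem 4.4 to the four choices, with weights $2w_k$ and tolerance $\varepsilon'=\varepsilon/(2d(d+1)^2)$.

Since $\|Q^{-1}\|\le3\|P^{-1}\|$, if any run reports a small singular value then $\theta(P)\le6\varepsilon'\le\varepsilon$.

Otherwise $\theta(P)>0$. In particular, $A_d$ is invertible and $P$ has $dn$ eigenvalues, none of them imaginary. If $N_+$ of them lie in the right half-plane, then $\arg\det P(\mathrm i\omega)$ varies by $\pi(dn-2N_+)$ along $\mathbb R$. Since $\det Q=w^n\det P(\iota\omega)$, we know this variation within $1/5$, and hence we know $N_+$.

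The leading block of $(Q^*Q)^{-1}=Q^{-1}Q^{-*}$ is $P^{-1}(I+B^2)P^{-*}$. Subtracting the results for $B_+$ and $B_-$ leaves $P^{-1}WP^{-*}$. Multiply the $(j,k)$ block by $\iota^{\,j-k}/(2\pi)$, undo the scaling, and add the results for the two values of $\iota$. This gives an approximation $\widehat X$ to (1.2).

Doubling the weights halves the $\sigma_j$. By (3.2), the scaled error is thus at most $\frac4{2\pi}\,\pi d(d+1)^2\varepsilon'=\varepsilon$. ∎

*Proof of Corollary 1.2.* Take $P(\lambda)=\lambda I-A$ and $w_0=w_1=1$. Then $s_0^2=1/\pi$. Also $\sigma_{\min}(\mathrm i\omega I-A)\ge\max\{\beta,|\omega|-1\}$, so $\theta(P)\ge\beta/3$. If $W\ne0$, scale it so that $1/(2\sqrt n)\le\|W\|\le1$. Since $\|X\|\ge\|W\|/2$, it suffices to apply Theorem 1.1 with tolerance $\beta\varepsilon/(4\sqrt n)$. ∎

### 5.1. Comparison with previous methods

The table lists the bounds of Theorem 1.1, without logarithmic factors. A dense solver for (1.1) costs $(dn)^\mu$ in every row.

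| Sparsity pattern | $\tau$ | $\mu=3$ | $\mu=2.372$ |
|---|---|---|---|
| dense | $n$ | $dn^3$ | $dn^{2.372}$ |
| bandwidth or treewidth $b$ | $O(b)$ | $dnb^2$ | $dnb^{1.372}$ |
| planar | $O(n^{1/2})$ | $dn^2$ | $dn^{1.686}$ |
| cubic grid | $O(n^{2/3})$ | $dn^{7/3}$ | $dn^{1.915}$ |

The first two rows match the usual cost of $d$ Cholesky factorizations. In the last two rows, sparse Cholesky factorization remains cheaper.

The next example shows that formats based on low-rank off-diagonal blocks cannot give Corollary 1.2.

**Example 5.1.** Let $n$ be even, and let $N$ and $\Pi$ be the lower shift and the reversal matrix of order $n/2$. Put $A=\Pi(N-I)\Pi\oplus(N-I)$ and $W=vv^*$, where $v$ is the sum of the two middle coordinate vectors. Both matrices are tridiagonal, $\|A\|\le2$, and a Neumann series shows that the distance to instability is at least $2/n$.

The formula $X=\int_0^\infty e^{tA}We^{tA^*}dt$ shows that the upper right block of $X$ is $\Pi X_0$, where
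$$(X_0)_{jk}=\binom{j+k}{j}2^{-j-k-1},\qquad0\le j,k<n/2.$$
The matrix $X_0$ is positive semidefinite, its row sums are at most one, and its trace is at least $c\sqrt n$ for an absolute constant $c>0$. Hence it has at least $c\sqrt n/2$ singular values above $c/\sqrt n$, while $\|X\|\le2$. A low-rank factorization of this one block, to accuracy $c/\sqrt n$, already has $\Omega(n^{3/2})$ entries.

### 5.2. Comparison with definiteness tests

Even the stability decision in Theorem 1.1 is as hard as testing whether $\lceil d/2\rceil$ given matrices are all positive definite. This remains true for Hermitian polynomials.

**Proposition 5.2.** *For odd $k\le d$, let $H_k$ be Hermitian, with eigenvalues of modulus in $[\alpha,1]$. Let $\rho\le\alpha/4$ be a power of two, and put $w_k=\rho^{k^2}$. Let $A_k=w_kH_k$ for odd $k$ and $A_k=w_kI$ for even $k$. Then $\theta(P)\ge\alpha/5$, and $P$ is Hurwitz stable if and only if every $H_k$ is positive definite.*

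*Proof.* The numbers $t_k=w_k|\omega|^k$ satisfy $t_{k-1}t_{k+1}=\rho^2t_k^2$. Let $t_\nu$ be the largest. Apart from it and its larger neighbour, they sum to at most $2\rho t_\nu$.

The two corresponding terms of $P(\mathrm i\omega)$ are a real multiple of $I$ and an imaginary multiple of some $H_k$. Their sum has smallest singular value at least $\alpha t_\nu$. So $\sigma_{\min}(P(\mathrm i\omega))\ge\alpha t_\nu/2$, while $w(|\omega|)\le5t_\nu/2$. This proves the bound on $\theta(P)$.

We can deform each $H_k$ to a diagonal matrix of signs within the stated class. The number of unstable eigenvalues does not change, since $\theta$ stays positive. In the diagonal case, a negative sign gives a scalar polynomial with coefficients of both signs, which is not stable. If all signs are positive, each diagonal entry is $\sum_kw_k\lambda^k$. By [11], a polynomial with positive coefficients is stable whenever $w_kw_{k+1}>2.15\,w_{k-1}w_{k+2}$ for all $1\le k\le d-2$. Here $w_kw_{k+1}/(w_{k-1}w_{k+2})=\rho^{-4}$. ∎

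## 6. Conclusions

For a matrix polynomial whose distance from imaginary and infinite eigenvalues exceeds $\varepsilon$, the stability decision and, in the stable case, the solution of the Lyapunov equation can be obtained in $\widetilde O(dn\tau^{\mu-1})$ bit operations. For dense and banded coefficients, the Lyapunov criterion thus has the same asymptotic cost as the sufficient tests of [17], up to logarithmic factors.

Two limitations should be kept in mind. A singular leading coefficient always leads to the first outcome of Theorem 1.1, so algebraic constraints must be deflated beforehand. Also, the powers of $L$ in our bounds are large. We have not optimized them or implemented the algorithm, and we make no claim about its speed at practical sizes.
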